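\documentclass{amsart}

\usepackage{amsmath,amssymb,bm,stmaryrd}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Hdiv}{\bm{H}(\operatorname{div})}
\newcommand{\T}{\mathcal{T}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\ww}{\bm{w}}
\newcommand{\nn}{\bm{n}}
\newcommand{\tv}{\bm{t}}
\newcommand{\mm}{\bm{m}}
\newcommand{\ee}{\bm{e}}
\newcommand{\zz}{\bm{z}}
\newcommand{\VV}{\bm{V}}
\newcommand{\Vh}{\bm{V}_h}
\newcommand{\Vb}{\bm{V}_h^{\mathrm{br}}}
\newcommand{\WW}{\bm{W}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\jump}[1]{\llbracket #1 \rrbracket}
\newcommand{\Bfic}{B_{\mathrm{fic}}}
\newcommand{\Baux}{B_{\mathrm{aux}}}
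\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\eps}{\varepsilon}
\def\iii{\vert\kern-0.25ex\vert\kern-0.25ex\vert}

\begin{document}

\title[Lower bounds for IPDG preconditioners in $\Hdiv$]{Sharp lower bounds for fictitious and auxiliary space preconditioning of interior penalty discretizations in $\Hdiv$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how well the interior penalty discretization with Piola-mapped Raviart--Thomas elements can be preconditioned by reduction to standard Poisson problems.
The meshes are shape-regular and quasi-uniform, with bilinear quadrilateral or trilinear hexahedral elements; $p \geq 2$ is the degree and $\eta$ the penalty parameter.
If the transfer operator and smoother are defined element by element, then on certain perturbed Cartesian grids the condition number is at least of order $\eta p$, whatever the number and degree of the Poisson problems.
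This order is attained.
In two dimensions, access to one layer of neighboring elements removes the obstruction.
In three dimensions with $p \in \{2,3\}$, no fixed number $r$ of layers does: the lower bound is of order $\eta/(r+1)^2$.
For $p \geq 3$, we also find the exact order of the condition number for Pazner's fictitious and auxiliary space preconditioners on each quadrilateral mesh.
The worst cases are $\eta p$ and $p$, respectively.
On hexahedral meshes, the worst cases are $\eta^2 p^2$ and $\eta p^2 + \eta^2 \log p$.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the limits of auxiliary space preconditioning for the interior penalty discontinuous Galerkin (DG) vector Laplacian on Raviart--Thomas spaces.
This operator is the velocity block of the exactly divergence-free Stokes discretization of \cite{CKS}.
The same bilinear form on the standard DG space has preconditioners that are uniform in the mesh size $h$, the degree $p$, and the penalty parameter $\eta$ (see \cite{ASVZ,PKD}, and \cite{LZ} for recent work on irregular meshes).
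It is therefore attractive to transfer the $\Hdiv$ problem to that space, using the framework of \cite{Nep,Xu}.

Pazner \cite{Paz} constructed two preconditioners of this type, in addition to a vertex patch method.
The fictitious space preconditioner $\Bfic$ uses nodal interpolation from the degree-$p$ DG space.
It was proved uniform in $h$ in general, and in $p$ and $\eta$ on affine images of Cartesian grids.
The auxiliary space preconditioner $\Baux$ uses the degree-$(p-1)$ DG space and a block Jacobi smoother.
Its analysis gives the bound $\eta p^2$, which the experiments suggest is pessimistic.
These results are two-dimensional, and were expected to extend to three dimensions.
We are not aware of published lower bounds for either method.

We first prove lower bounds that no redesign of the transfer operator or smoother can avoid.
We allow any number of standard Poisson solves of any degree, and require only that the transfer operator and smoother at a degree of freedom be determined by the geometry within $r$ layers of elements.
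For $r = 0$, there are grids within distance $O(\eps h)$ of a Cartesian grid on which the condition number is at least of order $1 + \eta p \eps^2$ (Theorem~\ref{thm:range0}).
In two dimensions, $\Bfic$ attains this bound.
For $d = 3$ and $p \in \{2,3\}$, we obtain the lower bound $\eta/(r+1)^2$ for every $r$ (Theorem~\ref{thm:anyrange}).
Conversely, the order $\eta p$ can always be achieved with $r = 0$, and in two dimensions a uniform bound can be achieved with $r = 1$ (Theorem~\ref{thm:attained}).

We then determine the conditioning of $\Bfic$ and $\Baux$ themselves (Theorems~\ref{thm:fic2}--\ref{thm:aux3}).
On every shape-regular, quasi-uniform quadrilateral mesh with an interior edge, and for $p \geq 3$,
\[
   \kappa(\Bfic A) \approx 1 + \eta p \sigma^2,
   \qquad
   \kappa(\Baux A) \approx 1 + \frac{p}{1 + \eta p \delta^2},
\]
where $\sigma$ and $\delta$ are explicit measures of the mismatch between neighboring element mappings.
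Both vanish on Cartesian grids.
Thus $\Baux$ is robust in $\eta$ in two dimensions, but the independence of $p$ observed in \cite{Paz} on Cartesian grids does not persist as $p \to \infty$.
On hexahedral meshes, again for $p \geq 3$, the worst-case orders are $\eta^2 p^2$ and $\eta p^2 + \eta^2 \log p$.
So the bound $\eta p^2$ does not extend to three dimensions, and both preconditioned systems can deteriorate faster in $\eta$ than the unpreconditioned one.

The source of the dependence on $\eta$ is that Piola-mapped functions are rational, and a function with a pole can be continuous across a face only if the neighboring element admits the same pole.
The effect of the Piola mapping on approximation is studied in \cite{ABF,FGM}, and similar matching conditions occur for $C^1$ isogeometric spaces \cite{CST}.
For a given subspace correction method, robustness in a penalty parameter is governed by the decomposition of the kernel of the penalty term \cite{Sch,Bha}.
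To treat all local constructions at once, we use instead an indistinguishability argument, an idea from distributed computing \cite{Lin}.
A locality obstruction for a different problem, learned sparse factorizations, is discussed in \cite{TMO}.

Section~\ref{sec:disc} describes the discretization and its edge modes.
The condition number estimates are proved in Section~\ref{sec:prec}.
Proofs of two lemmas on Gauss--Lobatto interpolation are postponed to Section~\ref{sec:technical}, and Section~\ref{sec:conclusions} concludes.

\section{Model Problem and Discretization}
\label{sec:disc}

We consider $-\Delta \uu = \bm f$ in $\Omega \subset \mathbb{R}^d$, $d \in \{2,3\}$, with $\uu = 0$ on $\partial\Omega$.
Let $\T$ be a conforming mesh.
Each element $K$ is the image of $[-1,1]^d$ under a bijection $T$ of degree at most one in each variable.
Its Jacobian matrix $J$ has columns $T_i$, and $j = |\det J|$.
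We assume throughout that $\|J\| \leq C_0 h$ and $j \geq h^d/C_0$.
Dilations do not affect condition numbers, so we set $h = 1$.
A function on $K$ is identified with its composition with $T$; the $L^2$ norms and $H^1$ seminorms of the two are equivalent.
The reference coordinates, written $x_i$ or $x,y,z$, will be permuted and reflected as convenient.

Let $\QQ_n$ denote the polynomials of degree at most $n$ in each variable, and let $p \geq 2$.
The \emph{reference components} of a vector field $\vv$ on $K$ are the entries of $\hat\vv = j J^{-1} \vv$.
The Raviart--Thomas space $\VV(K)$ consists of the fields for which $\hat v_i$ is a polynomial of degree at most $p$ in $x_i$ and at most $p-1$ in the other variables.
We write $\Vb = \prod_K \VV(K)$ for the broken space and $\Vh = \Vb \cap \bm H(\operatorname{div},\Omega)$.
The standard DG space, with Cartesian components in $\QQ_q$ on each element, is $\WW_q$.
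Row $i$ of $jJ^{-1}$ has degree at most $d-1$ in $x_i$ and at most $d-2$ in the other variables.
Hence (cf.~\cite{FGM} and \cite[Lemma 7]{Paz})
\begin{equation}
   \label{eq:inclusion}
   \WW_{p-d+1} \subseteq \Vb.
\end{equation}

\begin{rem}[Notation]
The constants in $\lesssim$, $\gtrsim$, and $\approx$ depend only on $C_0$, unless stated otherwise.
The $L^2$ norm on a set $D$ is $\|\cdot\|_D$, and $D$ is omitted when it is the whole domain of the function.
The $H^1$ norm and seminorm are $\|\cdot\|_1$ and $|\cdot|_1$.
For $d = 2$, a face is an edge.
\end{rem}

\subsection{Mesh-dependent norms}

Let $\Gamma$ be the union of the faces.
The jump $\jump{\vv}$ is $\vv^+ - \vv^-$ on an interior face and the trace on a boundary face.
With $\{\cdot\}$ the average, $\nabla_h$ the elementwise gradient, and $\nn$ the unit normal pointing out of $K^+$, the interior penalty form is
\[
   a(\uu,\vv) = (\nabla_h \uu, \nabla_h \vv)
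   - \langle \jump{\uu}, \{\nabla_h \vv\}\nn \rangle_\Gamma
   - \langle \{\nabla_h \uu\}\nn, \jump{\vv} \rangle_\Gamma
   + \eta p^2 \langle \jump{\uu}, \jump{\vv} \rangle_\Gamma.
\]
Its matrices on $\Vh$ and $\WW_q$ are $A$ and $A_q$.

We call a function on a cube a \emph{quotient} if it equals $f/g$ with $f \in \QQ_{p+k}$, $g \in \QQ_k$, and $g \approx 1$, where $k$ is bounded by an absolute constant.
Components of functions in $\Vb + \WW_p$, and their first derivatives, traces, and jumps, are quotients.
Quotients inherit from polynomials the inverse inequalities
\begin{equation}
   \label{eq:inverse}
   \|u\|_{\partial D} \lesssim p \|u\|_D, \qquad |u|_{1,D} \lesssim p^2 \|u\|_D
\end{equation}
on the cube $D$.
By the usual argument, there is $\eta_0 \geq 1$, depending only on $C_0$, such that for $\eta \geq \eta_0$
\[
   a(\vv,\vv) \approx \iii \vv \iii^2 := \|\nabla_h \vv\|^2 + \eta p^2 \|\jump{\vv}\|_\Gamma^2
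   \qquad \text{for all } \vv \in \Vb + \WW_p.
\]
We always assume $\eta \geq \eta_0$.
Set $\|\uu\|_H^2 = p^2 \|\uu\|^2 + \|\nabla_h \uu\|^2$ and $\|\uu\|_{\partial\T}^2 = \sum_K \|\uu\|_{\partial K}^2$.
The multiplicative trace inequality $\|u\|_{\partial K}^2 \lesssim \|u\|_K \|u\|_{1,K}$ gives
\begin{equation}
   \label{eq:H}
   \|\uu\|_{\partial\T}^2 \lesssim p^{-1} \|\uu\|_H^2,
   \qquad
   \iii \uu \iii^2 \lesssim \eta p \|\uu\|_H^2,
\end{equation}
and the first bound also holds element by element.

\subsection{Gauss--Lobatto interpolation and degrees of freedom}

For $n \geq 1$, let $\II_n$ denote interpolation at the $n+1$ Gauss--Lobatto points of $[-1,1]$.
On vector fields it acts on each Cartesian component, and in every variable unless a superscript names one.

\begin{lem}
   \label{lem:interp}
   Let $\II$ be a tensor product of operators $\II_n$ with $\max\{1,p-2\} \leq n \leq p$.
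   Every quotient $u$ satisfies
   \[
      \|\II u\| \lesssim \|u\|, \qquad p \|u - \II u\| + |u - \II u|_1 \lesssim |u|_1.
   \]
\end{lem}

The nodes are symmetric and include the endpoints, so $\jump{\II_n \vv} = \II_n \jump{\vv}$.
For the same range of $n$, every $\vv \in \Vb + \WW_p$, and every face $F$, we obtain
\begin{equation}
   \label{eq:In}
   \|\vv - \II_n \vv\|_H \lesssim \|\nabla_h \vv\|,
   \qquad
   \|\jump{\II_n \vv}\|_F \lesssim \|\jump{\vv}\|_F.
\end{equation}

Our test functions are built from three families of polynomials.
Let $P_n$ be the Legendre polynomials.
For $n \geq 2$, the polynomial $\chi_n = (P_n - P_{n-2})/\|P_n - P_{n-2}\|$ vanishes at the nodes of $\II_{n-1}$; we set $\chi_1 = 0$.
For $n \geq 1$, let $\psi_n$ be the Lagrange basis function of $\II_n$ at the node $-1$, and let $\rho_n(x) = ((1-x)/2)^n$.
Note that $\|\rho_n\|^2 \approx n^{-1}$ and $|\rho_n|_1^2 \approx n$.
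We fix $\eps_0 = 1/32$ and $x_0 = -1/\eps_0$.

\begin{lem}
   \label{lem:poly}
   The following hold.
   \begin{enumerate}
      \item[(a)] For $n \geq 2$, we have $|\chi_n|_1 \approx n$, $(\chi_n, P_n) \approx \|P_n\|$, $\|x\chi_n\| \approx 1$, and
      \begin{equation}
         \label{eq:rec}
         x \chi_n = \mu_n \chi_{n+1} + \nu_n \chi_{n-1},
      \end{equation}
      where $\mu_n \approx 1$, $\nu_2 = 0$, and $\nu_n \approx 1$ for $n \geq 3$.
      \item[(b)] For $n \geq 1$, we have $\|\psi_n\| \approx n^{-1}$, $|\psi_n|_1 \approx n$, $\|(1+x)\psi_n\|^2 \approx n^{-3}$, and $\|\psi_{n+1} - \psi_n\|^2 \lesssim n^{-3}$.
      \item[(c)] For $p \geq 3$, every univariate $U \in \QQ_{p+1}$ satisfies
      $|U(x_0)| \lesssim |\chi_{p-1}(x_0)| \left( \|\II_p U\| + \|\II_{p-1} U\| \right)$.
      \item[(d)] For $p \geq 3$, there is a symmetric polynomial $\Lambda(x,y) \in \QQ_{p-2}$ with $\Lambda(-1,-1) = 1$, $\Lambda(1,\cdot) = 0$, and
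      $p^2 \|\Lambda\|^2 + |\Lambda|_1^2 \lesssim 1/\log p$.
   \end{enumerate}
\end{lem}

Both lemmas are proved in Section~\ref{sec:technical}.

Let $\II^{(i)}$ act as $\II_p$ in $x_i$ and as $\II_{p-1}$ in the other variables.
As in \cite{Paz}, the degrees of freedom of $\VV(K)$ are the values of $\hat v_i$ at the nodes of $\II^{(i)}$.
Each node lies in the relative interior of exactly one mesh entity $b$ (a vertex, edge, face, or element).
The \emph{block} $\uu_b$ of $\uu \in \Vb$ is obtained by keeping the degrees of freedom in $b$ and setting the others to zero.
Then $\uu = \sum_b \uu_b$, and $\uu_b$ vanishes on every element and face that does not contain $b$.
If $\uu \in \Vh$, then $\uu_b \in \Vh$.

\begin{lem}
   \label{lem:blocks}
   Let $\uu \in \VV(K)$, and let $b$ be contained in a closed face $F$ of $K$.
   Then $\|\uu_b\|_F \lesssim \|\uu\|_F$ and $|\uu_b|_{1,K} \approx p \|\uu_b\|_F$.
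\end{lem}
\begin{proof}
   On $F$, the $L^2$ norm of each reference component is equivalent to its Gauss--Lobatto quadrature norm (see \eqref{eq:quad}), which gives the first bound.
   Let $F = \{y = -1\}$.
   Each reference component of $\uu_b$ is the product of its trace on $F$ with $\psi_p(y)$ or $\psi_{p-1}(y)$.
   By Lemma~\ref{lem:poly}(b), $\|\hat\uu_b\|_K \approx p^{-1} \|\uu_b\|_F$ and $\|\partial_y \hat\uu_b\|_K \approx p \|\uu_b\|_F$.
   With \eqref{eq:inverse}, this gives $\|\uu_b\|_{1,K} \approx \|\hat\uu_b\|_{1,K} \approx p\|\uu_b\|_F$.
   Finally, $\|\uu_b\|_{1,K} \approx |\uu_b|_{1,K}$ because $\uu_b$ vanishes at $y = 1$.
\end{proof}

The nodal interpolant $\II_V$ into $\Vb$ applies $\II^{(i)}$ to the $i$th reference component.
The operator $\Qhat : \Vb \to \Vh$ averages the two consistently oriented values of each normal degree of freedom on an interior face.
The transfer operator of \cite{Paz} is $R = \Qhat \II_V$.
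The next estimates follow the approach of \cite{BE,Paz}.

\begin{lem}
   \label{lem:transfer}
   For $\uu \in \Vb$ and $\ww \in \WW_p$, we have $\iii \Qhat\uu \iii \lesssim \iii \uu \iii$, $\|\ww - \II_V \ww\|_H \lesssim \|\nabla_h \ww\|$, and
   \begin{equation}
      \label{eq:RI}
      \|R\ww - \II_V \ww\|_{\partial\T} + p^{-1} \|\nabla_h (R\ww - \II_V \ww)\| \lesssim \|\jump{\ww}\|_\Gamma.
   \end{equation}
   Consequently, $\|\nabla_h R\ww\| \lesssim \iii \ww \iii$ and $\iii R\ww \iii^2 \lesssim \eta p \, \iii \ww \iii^2$.
\end{lem}
\begin{proof}
   The $i$th reference component of $\uu - \Qhat\uu$ is $\sum_\pm g_\pm \psi_p(\mp x_i)$, where $g_\pm$ is half the jump of $\hat u_i$ across the face $x_i = \pm 1$, or zero on a boundary face.
   So $\|\uu - \Qhat\uu\| \lesssim p^{-1}\|\jump{\uu}\cdot\nn\|_\Gamma$, and by \eqref{eq:inverse},
   \[
      \|\uu - \Qhat\uu\|_{\partial\T} + p^{-1}\|\nabla_h(\uu - \Qhat\uu)\| \lesssim \|\jump{\uu}\cdot\nn\|_\Gamma.
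   \]
   This bounds $\Qhat$.
   For $\uu = \II_V\ww$, the jump of $\hat u_i$ is the interpolant of the jump of $\hat w_i$, so Lemma~\ref{lem:interp} gives \eqref{eq:RI}.
   Lemma~\ref{lem:interp}, applied to $\hat\ww$, also bounds $p\|\ww - \II_V\ww\|_K + |\ww - \II_V\ww|_{1,K}$ by $\|\ww\|_{1,K}$.
   Since $\II_V$ reproduces constants by \eqref{eq:inclusion}, this norm may be replaced by the seminorm.
   The last two claims follow from these estimates and \eqref{eq:H}.
\end{proof}

\subsection{Edge modes}
\label{sec:edge}

In this subsection $d = 2$.
Give each edge $e$ an affine parameter $x \in [-1,1]$, a unit tangent $\tv$, and a unit normal $\nn$.
In each adjacent element, choose coordinates such that $e = \{y = -1\}$.
On $e$, the column $T_1$ is a constant multiple of $\tv$, and $T_2$ is a constant multiple of a unique vector of the form
\[
   \mm = \alpha \nn + \beta \tv, \qquad \alpha = 1 + \alpha_1 x, \qquad \beta = \beta_0 + \beta_1 x.
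\]
Then $j$ is a constant multiple of $\alpha$ on $e$, and $\alpha \approx 1$, $|\beta| \lesssim 1$.
Up to normalization, $\alpha$ and $\beta$ are the gluing data of \cite{CST}.
For an interior edge shared by $K^+$ and $K^-$, define
\[
   \delta_e = |\alpha_1^+ - \alpha_1^-|,
   \qquad
   \sigma_e = \delta_e + |\beta_0^+ - \beta_0^-| + |\beta_1^+ - \beta_1^-|.
\]
Thus $\delta_e = 0$ if the two Jacobian determinants are proportional along $e$, and $\sigma_e = 0$ if the two elements are adjacent pieces of a single bilinear patch.
We assume that there is an interior edge, and set $\delta = \min_e \delta_e$ and $\sigma = \max_e \sigma_e$ over such edges.

Let $\vv \in \VV(K)$.
By \eqref{eq:inclusion}, the remainder $\uu = \vv - \II_{p-1}\vv$ lies in $\VV(K)$.
It vanishes at $p$ Gauss--Lobatto points of $e$, so on $e$ we have $\hat u_2 = 0$, and $\hat u_1$ is a multiple of $\chi_p$.
This defines a linear functional $c_{K,e}$ by
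\begin{equation}
   \label{eq:amplitude}
   (\vv - \II_{p-1}\vv)|_e = c_{K,e}(\vv) \, \frac{\chi_p}{\alpha} \, \tv.
\end{equation}
Let $\bm\phi_{K,e}$ be the multiple of $\chi_p(x)\rho_{p-1}(y) T_1/j$ whose trace on $e$ is $\chi_p \tv/\alpha$, extended by zero outside $K$.
It vanishes on the other three edges and has zero normal trace, so it lies in $\Vh$.
Moreover, $c_{K,e}(\bm\phi_{K,e}) = 1$ and $\|\bm\phi_{K,e}\|_{1,K}^2 \lesssim p$.

\begin{lem}
   \label{lem:edge}
   For $\vv \in \Vb$ and any edge $e$ of $K$, we have $|c_{K,e}(\vv)| \lesssim \|\vv|_K\|_e$ and $p\,c_{K,e}(\vv)^2 \lesssim |\vv|_{1,K}^2$.
   If $e$ is interior, then
   \begin{equation}
      \label{eq:edge}
      (p + \eta p^2 \delta_e^2) \, c_{K,e}(\vv)^2 \lesssim |\vv|_{1,K}^2 + \eta p^2 \|\jump{\vv}\|_e^2,
   \end{equation}
   and $\bm\phi_e = \bm\phi_{K^+,e} + \bm\phi_{K^-,e}$ satisfies $\iii \bm\phi_e \iii^2 \lesssim p + \eta p^2 \delta_e^2$.
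\end{lem}
\begin{proof}
   The first two bounds follow from \eqref{eq:amplitude}, Lemma~\ref{lem:interp}, and \eqref{eq:H}.
   For real numbers $c^\pm$,
   \[
      \chi_p \left( \frac{c^+}{\alpha^+} - \frac{c^-}{\alpha^-} \right)
      = \frac{(c^+ - c^-)\chi_p + (c^+\alpha_1^- - c^-\alpha_1^+)\, x\chi_p}{\alpha^+\alpha^-}.
   \]
   The functions $\chi_p$ and $x\chi_p$ have opposite parity and norms of order one.
   The norm of this expression is therefore equivalent to $|c^+ - c^-| + \delta_e |c^\pm|$, with either sign.
   If $c^\pm = c_{K^\pm,e}(\vv)$, that norm is $\lesssim \|\jump{\vv}\|_e$ by \eqref{eq:In}, which proves \eqref{eq:edge}.
   Taking $c^\pm = 1$ bounds the jump of $\bm\phi_e$.
\end{proof}

\section{Preconditioning}
\label{sec:prec}

For a symmetric positive-definite $B$, let $\lmin$ and $\lmax$ be the extreme eigenvalues of $BA$, so that $\kappa(BA) = \lmax/\lmin$.
If $B = L \widetilde{A}^{-1} L^T$ with $L$ surjective, the fictitious space lemma \cite{Nep,Xu} in its sharp form states that
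\begin{equation}
   \label{eq:fsl}
   \lmax = \sup_{w \neq 0} \frac{\|Lw\|_A^2}{\|w\|_{\widetilde A}^2},
   \qquad
   \lmin^{-1} = \sup_{\vv \neq 0} \, \min_{Lw = \vv} \frac{\|w\|_{\widetilde A}^2}{\|\vv\|_A^2}.
\end{equation}
Sums of such operators are covered by taking $w$ in a product space.

All of our examples are \emph{$\eps$-grids} with $0 < \eps \leq \eps_0$.
These are the meshes obtained from a uniform grid of $(4n)^d$ cubes of side $2$ by moving each vertex a distance at most $8\eps$.
They satisfy $\|J - I\| \leq 1/2$, so $C_0$ is an absolute constant.
In each example, the vertices that are not mentioned are not moved.

\subsection{Preconditioners of finite range}

A \emph{standard auxiliary space} $X$ is a finite product of scalar spaces on $\T$.
Each factor is either a continuous $\QQ_q$ space with zero boundary values and squared norm $\|\nabla w\|^2$, or a discontinuous $\QQ_q$ space with squared norm $\|\nabla_h w\|^2 + \gamma \|\jump{w}\|_\Gamma^2$.
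The number of factors, and the values of $q$ and $\gamma > 0$ in each factor, are arbitrary and may depend on $p$ and $\eta$.
Let $\widetilde A$ be any matrix with $\|w\|_{\widetilde A} \approx \|w\|_X$.
The constants in this equivalence enter the lower bounds of this subsection.

Let $\bm\theta_i$ be the nodal basis of $\Vh$.
Let $\omega_i^0$ be the set of the one or two elements supporting $\bm\theta_i$, and let $\omega_i^{r+1}$ be the set of elements that touch an element of $\omega_i^r$.
Given $r$, we say that a translation $\tau$ of $\mathbb{R}^d$ \emph{carries $i$ to $i'$} if it maps $\omega_i^r$ onto $\omega_{i'}^r$ element by element, maps $\bm\theta_i$ to $\bm\theta_{i'}$, and neither set touches $\partial\Omega$.
On $\eps$-grids, the basis functions are oriented along the grid directions.

\begin{defn}
   A positive-definite preconditioner $B = S + L\widetilde A^{-1}L^T$, with $L : X \to \Vh$ linear and $S$ symmetric positive semidefinite, has \emph{range $r$} if:
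   \begin{enumerate}
      \item[(i)] $(Lw)_i = (Lw')_{i'}$ whenever $\tau$ carries $i$ to $i'$ and $w = w' \circ \tau$ on $\omega_i^r$;
      \item[(ii)] $S_{ik} = S_{i'k'}$ whenever one translation carries $i$ to $i'$ and $k$ to $k'$.
   \end{enumerate}
\end{defn}

Taking $\tau$ to be the identity shows that $L$ is local away from the boundary.
Otherwise, the definition only asks that identical neighborhoods be treated identically.
The entries may depend in any way on the local geometry and on $h$, $p$, and $\eta$.
Range $0$ includes every transfer operator or smoother that is computed from the geometry of one element at a time and then assembled or averaged.
In particular, it includes $\Bfic$, with or without point Jacobi smoothing.
The preconditioner $\Baux$ has range $1$, as do vertex patch smoothers.

For a linear functional $\ell$ on $\Vh$, let $\|\ell\|_* = \sup_{\vv} \ell(\vv)/\iii\vv\iii$.
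We identify $\ell$ with its coefficient vector, so that $\|\ell\|_*^2 \approx \ell^T A^{-1} \ell$.
Divide an $\eps$-grid into four equal slabs along the first axis, and let $\tau$ be the translation that takes the first slab of the unperturbed grid to the third.

\begin{lem}
   \label{lem:indist}
   Let $\ell$ be a nonzero combination of degrees of freedom $i$ such that $\omega_i^r$ lies in the first slab and $\tau$ carries $i$ to some $i'$.
   Let $\ell'$ be the same combination of the degrees of freedom $i'$.
   Then every preconditioner of range $r$ satisfies $\kappa(BA) \gtrsim \|\ell\|_*^2/\|\ell'\|_*^2$, with a constant independent of $r$.
\end{lem}
\begin{proof}
   Let $w \in X$, regarded as a function on the unperturbed grid; this changes its norm by a bounded factor.
   Define $w'$ to be zero on the first two slabs, the translate of $w$ on the third, and the even reflection of this translate on the fourth.
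   There is no jump across the plane of reflection.
   At the two ends of the support of $w'$, the trace is a copy of a boundary trace of $w$.
   Hence $w' \in X$ and $\|w'\|_X \lesssim \|w\|_X$.

   By (i), $\ell(Lw) = \ell'(Lw')$.
   Taking the supremum over $w$ gives $\ell^T L\widetilde A^{-1}L^T \ell \lesssim \ell'^T L \widetilde A^{-1} L^T \ell'$.
   By (ii), $\ell^T S \ell = \ell'^T S \ell' \geq 0$.
   Therefore
   \[
      \lmin \, \ell^T A^{-1} \ell \leq \ell^T B \ell \lesssim \ell'^T B \ell' \leq \lmax \, \ell'^T A^{-1} \ell'. \qedhere
   \]
\end{proof}

\begin{thm}
   \label{thm:range0}
   Let $d \in \{2,3\}$ and $0 < \eps \leq \eps_0$.
   For every sufficiently large $n$, there is an $\eps$-grid on which, for all $p \geq 2$ and $\eta \geq \eta_0$, every preconditioner of range $0$ satisfies
   \[
      \kappa(BA) \gtrsim 1 + \eta p \eps^2.
   \]
\end{thm}
\begin{proof}
   Let $d = 2$.
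   In the middle of the first slab, deform one square into a translate $K$ of the trapezoid
   \[
      T(x,y) = \big(x, \, (1+y)(1+\eps x)\big).
   \]
   Let $e$ be its bottom edge.
   Do the same in the third slab, obtaining $K' = \tau K$ and $e' = \tau e$.
   Make the element below $K$ the mirror image of $K$, and leave the element below $K'$ square.
   Then $\delta_e = 0$ and $\delta_{e'} = \eps$.

   On $e$ we have $\vv\cdot\tv = \hat v_1/(1+\eps x)$.
   So $\ell = c_{K,e}$ involves only degrees of freedom of $\hat v_1$.
   Their basis functions are supported in $K$ and its left and right neighbors, which $\tau$ maps onto $K'$ and its corresponding neighbors.
   Thus Lemma~\ref{lem:indist} applies with $r = 0$ and $\ell' = c_{K',e'}$.
   By Lemma~\ref{lem:edge},
   \[
      \|\ell\|_*^2 \geq \iii\bm\phi_e\iii^{-2} \gtrsim p^{-1},
      \qquad
      \|\ell'\|_*^2 \lesssim (p + \eta p^2\eps^2)^{-1}.
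   \]

   For $d = 3$, take the product of this mesh with a uniform grid in $z$.
   For fixed $z$, the first two components of $\vv$ belong to the planar space.
   Let $\ell(\vv)$ be the integral of their value under $c_{K,e}$ over one interior layer of elements.
   Again $\ell$ involves only $\hat v_1$, so Lemma~\ref{lem:indist} applies.
   Integrating \eqref{eq:edge} in $z$ gives the same bound for $\ell'$.
   To bound $\|\ell\|_*$ from below, use the continuous field $\zeta(z)(\bm\phi_e,0)$, where $\zeta$ is piecewise linear, equals one on the layer, and is supported in three layers.
\end{proof}

In this example, whether a pole is compatible with continuity is decided by the adjacent element.
On hexahedra it can be decided arbitrarily far away.

\begin{thm}
   \label{thm:anyrange}
   Let $d = 3$, $p \in \{2,3\}$, and $r \geq 0$.
   For every $n$ sufficiently large in terms of $r$, there is an $\eps_0$-grid on which, for all $\eta \geq \eta_0$, every preconditioner of range $r$ satisfies
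   \[
      \kappa(BA) \gtrsim \frac{\eta}{(r+1)^2}.
   \]
\end{thm}
\begin{proof}
   Set $\eps = \eps_0$ and $N = r + 3$.
   For a parameter $\xi \in [-1,1]$, let $\mm^- = \ee_3$, $\gamma^- = 1$, and
   \[
      \begin{array}{llll}
         \tv = \ee_1, & \mm^+ = (1+\eps\xi)\ee_3, & \gamma^+ = 1 + \eps\xi & \text{if } p = 2, \\[2pt]
         \tv = \ee_1 + \eps\xi\ee_3, \quad & \mm^+ = \ee_3 - \eps\xi\ee_1, \quad & \gamma^+ = 1 + \eps^2\xi^2 \quad & \text{if } p = 3.
      \end{array}
   \]
   Define a tube of elements $K_k^\pm$, $1 \leq k \leq N$, by
   \begin{equation}
      \label{eq:tube}
      T(x,y,s) = (2k+y)\ee_2 + x\,\tv + s(1+\eps x)\,\mm^\pm,
      \qquad |x|, |y| \leq 1, \quad 0 \leq \pm s \leq 2.
   \end{equation}
   Here $s$ is the shifted third reference coordinate, and $\xi = (-1)^k y$ for $1 < k < N$.
   For $k = 1$ and $k = N$, $\xi$ is the constant that makes it continuous along the tube.
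   These mappings are trilinear, agree on common faces, and move the vertices by less than $8\eps$.
   The columns $T_1 = \tv + \eps s\,\mm^\pm$ and $T_3 = (1+\eps x)\mm^\pm$ are orthogonal to $\ee_2$, and $T_2\cdot\ee_2 = 1$.
   Hence $j = (1+\eps x)\gamma^\pm$.

   Place one tube in the middle of the first slab, and its image under $\tau$ in the third.
   In the second tube only, move the two vertices of $K_N^+$ with $y = 1$ and $s = 2$, so that in this element the factor $1 + \eps x$ in \eqref{eq:tube} becomes $1 + \eps x(1-y)/2$.

   \emph{The functional.}
   Let $F_k$ be the face $s = 0$ shared by $K_k^+$ and $K_k^-$.
   On this face $T_1\cdot\ee_1 = 1$ and $T_2\cdot\ee_1 = 0$, so in each unmodified element
   \[
      \vv\cdot\ee_1 = \frac{\hat v_1}{(1+\eps x)\gamma^\pm} + \frac{(\mm^\pm\cdot\ee_1)\,\hat v_3}{\gamma^\pm}.
   \]
   We regard this trace as a rational function of $x$ and define its normalized residue
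   \[
      g_k^\pm(y) = \lim_{x \to x_0} (1+\eps x)\,\vv^\pm(x,y,0)\cdot\ee_1 = \hat v_1^\pm(x_0,y,0)/\gamma^\pm.
   \]
   Let $\ell(\vv) = g_2^-(-1)$ in the first tube, and let $\ell'$ be the same functional in the second.
   They involve only degrees of freedom of $\hat v_1$ in $K_2^-$.
   The corresponding sets $\omega_i^r$ do not extend past the layer $k = r+2 < N$, so Lemma~\ref{lem:indist} applies.

   \emph{The first tube.}
   Let $\zeta$ be continuous and piecewise linear along the tube, equal to one for $1 < k < N$ and to zero at both ends.
   Set
   \[
      \vv = \zeta\,(1-x^2)(1-|s|/2)\,\frac{T_1}{1+\eps x}.
   \]
   This field is continuous and vanishes on the boundary of the tube.
   Its only nonzero reference component is $\hat v_1 = \zeta\gamma^\pm(1-x^2)(1-|s|/2)$.
   In each element either $\zeta$ or $\gamma^\pm$ is constant, so $\zeta\gamma^\pm$ has degree at most $p-1$ in $y$.
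   Thus $\vv$, extended by zero, lies in $\Vh$.
   Since $\iii\vv\iii^2 \lesssim N$ and $\ell(\vv) = 1 - x_0^2$, we have $\|\ell\|_*^2 \gtrsim 1/N$.

   \emph{The second tube.}
   We make three observations about an arbitrary $\vv \in \Vb$.
   \begin{itemize}
      \item Suppose that $1 < k < N$ and $\jump{\vv} = 0$ on $F_k$.
      Then $\gamma^+ g_k^- = \gamma^+ g_k^+$ has degree at most $p-1$.
      Since $g_k^-$ is a polynomial and $\gamma^+$ has degree exactly $p-1$, it follows that $g_k^-$ is constant.
      So $g_k^-(-1) - g_k^-(1) = 0$.
      \item Suppose that $\jump{\vv} = 0$ on the face between $K_k^-$ and $K_{k+1}^-$.
      Then $g_k^-(1) - g_{k+1}^-(-1) = 0$.
      \item Suppose that $\jump{\vv} = 0$ on $F_N$.
      In $K_N^+$ we have $j = \gamma^+(1+\eps x(1-y)/2)$, which is nonzero at $x = x_0$ for $y > -1$.
      The upper trace then has no pole at $x_0$, so $g_N^-$ vanishes for $y > -1$.
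      Hence $g_N^-(-1) = 0$.
   \end{itemize}
   In each case, a linear functional on the finite-dimensional space of two elements vanishes whenever the jump across their common face does.
   It is therefore bounded by a constant times the norm of that jump.
   The number of element shapes is bounded independently of $N$, so the constant is absolute.
   The functionals of the first two kinds for $2 \leq k < N$, together with the third, add up to $\ell'$.
   By Cauchy--Schwarz, $\ell'(\vv)^2 \lesssim N\|\jump{\vv}\|_\Gamma^2$, and so $\|\ell'\|_*^2 \lesssim N/\eta$.
   Lemma~\ref{lem:indist} now gives $\kappa(BA) \gtrsim \eta/N^2$.
\end{proof}

The next result shows that the order $\eta p$ in Theorem~\ref{thm:range0} and the order $\eta$ in Theorem~\ref{thm:anyrange} are sharp, and that Theorem~\ref{thm:anyrange} has no planar analogue.

\begin{thm}
   \label{thm:attained}
   Let $p \geq 2$.
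   On every mesh there is a preconditioner of range $0$ with $\kappa(BA) \lesssim \eta p$.
   If $d = 2$, there is a preconditioner of range $1$ with $\kappa(BA) \lesssim 1$.
\end{thm}
\begin{proof}
   Let $H$ be the block-diagonal matrix of $\|\cdot\|_H^2$ on $\Vb$, and set
   \[
      B = R A_{p-2}^{-1} R^T + (\eta p)^{-1} \Qhat H^{-1} \Qhat^T.
   \]
   This has range $0$, and $R = \Qhat$ on $\WW_{p-2}$ by \eqref{eq:inclusion}.
   Lemma~\ref{lem:transfer} and \eqref{eq:H} give $\lmax \lesssim 1$.
   Given $\vv \in \Vh$, let $\ww = \II_{p-2}\vv$, or the elementwise mean if $p = 2$.
   Then $\vv = R\ww + \Qhat(\vv - \ww)$ and $\|\vv - \ww\|_H \lesssim \|\nabla_h\vv\|$.
   By \eqref{eq:H}, $\iii\ww\iii^2 + \eta p\|\vv - \ww\|_H^2 \lesssim \eta p\,\iii\vv\iii^2$, so $\lmin^{-1} \lesssim \eta p$.

   For $d = 2$, add to $RA_{p-1}^{-1}R^T$ exact solvers on the interior block of each element, and on $\operatorname{span}\{\bm\phi_{K,e} : K \supset e\}$ for each edge $e$.
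   This has range $1$.
   Since $R = \Qhat$ on $\WW_{p-1}$ and the local spaces have finite overlap, $\lmax \lesssim 1$.
   Given $\vv \in \Vh$, let $\ww = \II_{p-1}\vv$.
   By \eqref{eq:amplitude}, $\ww$ has the same normal traces as $\vv$, so $R\ww = \ww$.
   Also by \eqref{eq:amplitude},
   \[
      \vv - \ww = \sum_e \uu^e + \sum_K \uu^K,
      \qquad
      \uu^e = \sum_{K \supset e} c_{K,e}(\vv)\,\bm\phi_{K,e},
   \]
   where $\uu^K \in \VV(K)$ vanishes on $\partial K$.
   The only jump of $\uu^e$ is on $e$, where it equals $\jump{\vv - \ww}$.
   Lemma~\ref{lem:edge} and \eqref{eq:In} give $\iii\ww\iii^2 + \sum_e \iii\uu^e\iii^2 \lesssim \iii\vv\iii^2$.
   The triangle inequality gives the same bound for $\sum_K |\uu^K|_1^2$, and so $\lmin^{-1} \lesssim 1$.
\end{proof}

\subsection{Fictitious space preconditioning}

We now consider $\Bfic = RA_p^{-1}R^T$.
We use the right inverse of $\II_V$ constructed in \cite[Lemma 12]{Paz}, which can be written as
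\[
   G\uu = \sum_{i=1}^d T_i \, \II^{(i)}(\hat u_i/j), \qquad \uu \in \VV(K).
\]
Since $T_i$ does not depend on $x_i$, the components of $G\uu$ lie in $\QQ_p$.
Its $i$th reference component agrees with $\hat u_i$ at the nodes of $\II^{(i)}$, so $\II_V G\uu = \uu$.
By Lemma~\ref{lem:interp},
\begin{equation}
   \label{eq:G}
   p\|G\uu - \uu\|_K + |G\uu - \uu|_{1,K} \lesssim \|\uu\|_{1,K}.
\end{equation}

\begin{thm}
   \label{thm:fic2}
   Let $d = 2$ and $p \geq 3$.
   On every mesh,
   \[
      \kappa(\Bfic A) \approx 1 + \eta p \sigma^2.
   \]
   The upper bound also holds for $p = 2$.
\end{thm}
\begin{proof}
   \emph{The smallest eigenvalue.}
   Given $\vv \in \Vh$, let $\uu = \vv - \II_{p-1}\vv$ and $\ww = \II_{p-1}\vv + G\uu$.
   Then $R\ww = \vv$, and $\|\nabla_h\ww\| \lesssim \|\nabla_h\vv\|$ by \eqref{eq:In} and \eqref{eq:G}.
   On an edge $y = -1$, $T_1$ is constant and $\hat u_2 = 0$, so $G\uu = \II_p\uu$ there.
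   Hence $\|\jump{\ww}\|_\Gamma \lesssim \|\jump{\vv}\|_\Gamma$ by \eqref{eq:In}, and $\lmin \gtrsim 1$.
   If $p \geq 3$, take instead the bubble $\vv = (1-x^2)(1-y^2)\ee_1$ on one element.
   Every $\ww$ with $R\ww = \vv$ satisfies $\iii\vv\iii = \|\nabla_h R\ww\| \lesssim \iii\ww\iii$, so $\lmin \lesssim 1$.

   \emph{The largest eigenvalue.}
   Let $\ww \in \WW_p$.
   On each side of an edge $e$, write $\ww = \II_{p-1}\ww + \chi_p\zz$ with a constant vector $\zz = z_t\tv + z_n\nn$.
   By Lemma~\ref{lem:interp}, \eqref{eq:H}, and \eqref{eq:In},
   \[
      |\zz^\pm|^2 \lesssim p^{-1}|\ww|_{1,K^\pm}^2,
      \qquad
      |\zz^+ - \zz^-| + \|\jump{\II_{p-1}\ww}\|_e \lesssim \|\jump{\ww}\|_e.
   \]
   The interpolant $\II_V$ reproduces $\II_{p-1}\ww$.
   We have $\zz = \big((\alpha z_t - \beta z_n)\tv + z_n\mm\big)/\alpha$.
   On $e$, the interpolant applies $\II_p$ to the coefficient of $\tv/\alpha$ and $\II_{p-1}$ to the coefficient of $\mm/\alpha$.
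   Using \eqref{eq:rec}, we find
   \begin{equation}
      \label{eq:Phi}
      (\II_V\ww)|_e = \II_{p-1}\ww + \Phi(\zz)\,\tv,
      \qquad
      \Phi(\zz) = \frac{(z_t - \beta_0 z_n)\chi_p + \nu_p(\alpha_1 z_t - \beta_1 z_n)\chi_{p-1}}{\alpha}.
   \end{equation}
   As a map into $L^2(e)$, $\Phi$ is linear and bounded in $\zz$, and Lipschitz in $(\alpha_1,\beta_0,\beta_1)$.
   Therefore $\|\jump{\II_V\ww}\|_e \lesssim \|\jump{\ww}\|_e + \sigma_e|\zz^+|$, where the last term is absent on boundary edges.
   With Lemma~\ref{lem:transfer}, this gives $\lmax \lesssim 1 + \eta p\sigma^2$.

   For the converse, let $p \geq 3$, and choose $e$ with $\sigma_e = \sigma$.
   Let $\ww = \chi_p(x)\rho_{p-1}(y)\zz$ on $K^+$ and $K^-$, and $\ww = 0$ elsewhere.
   This field has no jumps, so $\iii\ww\iii^2 \lesssim p|\zz|^2$, and $R\ww = \II_V\ww$ by \eqref{eq:RI}.
   By \eqref{eq:rec}, $\Phi(\tv) = \chi_p - \mu_p\alpha_1\chi_{p+1}/\alpha$.
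   Since
   \begin{equation}
      \label{eq:alpha}
      \frac{\alpha_1^+}{\alpha^+} - \frac{\alpha_1^-}{\alpha^-} = \frac{\alpha_1^+ - \alpha_1^-}{\alpha^+\alpha^-},
   \end{equation}
   we have $\|\jump{\Phi(\tv)}\|_e \approx \delta_e$.
   Next, $\Phi(\nn) = -(\beta_0\chi_p + \nu_p\beta_1\chi_{p-1})/\alpha$, where $\nu_p \approx 1$ and $\chi_p$ is orthogonal to $\chi_{p-1}$ by parity.
   Hence $|\beta_0^+ - \beta_0^-| + |\beta_1^+ - \beta_1^-| \lesssim \|\jump{\Phi(\nn)}\|_e + \delta_e$.
   For one of the choices $\zz = \tv$ and $\zz = \nn$, it follows that $\iii R\ww\iii^2 \gtrsim \eta p^2\sigma^2$.
   So $\lmax \gtrsim \eta p\sigma^2$, and the result follows since $\kappa \geq 1$.
\end{proof}

\begin{rem}
   On $\eps$-grids $\sigma \lesssim \eps$.
   By Theorem~\ref{thm:range0}, $\Bfic$ therefore has the best worst-case order on planar $\eps$-grids among all preconditioners of range $0$.
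   It is uniform on bilinear images of Cartesian grids, where $\sigma = 0$ although the elements need not be affine.
   On a mesh of parallelograms, $\sigma > 0$ as soon as one mesh line changes direction when it crosses an edge.
\end{rem}

In three dimensions, both ends of the spectrum can degenerate.

\begin{thm}
   \label{thm:fic3}
   Let $d = 3$ and $p \geq 3$.
   On every mesh, $\kappa(\Bfic A) \lesssim \eta^2p^2$.
   There are $\eps_0$-grids, independent of $p$ and $\eta$, on which $\kappa(\Bfic A) \approx \eta^2p^2$.
\end{thm}
\begin{proof}
   Lemma~\ref{lem:transfer} gives $\lmax \lesssim \eta p$.
   Given $\vv \in \Vh$ with elementwise mean $\bar\vv$, let $\ww = \bar\vv + G(\vv - \bar\vv)$.
   Then $R\ww = \vv$, and $\|\ww - \vv\|_H \lesssim \|\nabla_h\vv\|$ by \eqref{eq:G}.
   So $\lmin^{-1} \lesssim \eta p$ by \eqref{eq:H}.

   For the lower bound, let $\eps = \eps_0$, and let the mesh contain the two elements
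   \[
      T^\pm(x,y,s) = \big(\tilde x, \, y(1+\eps\tilde x), \, s\big),
      \qquad \tilde x = x + \eps\max\{s,0\}, \qquad 0 \leq \pm s \leq 2.
   \]
   On their common face $F = \{s = 0\}$, we have $j = 1 + \eps x$, $T_3^- = \ee_3$, and $T_3^+ = \ee_3 + \eps T_1$.
   A field $\uu$ is thus continuous across $F$ exactly when
   \begin{equation}
      \label{eq:shear}
      \hat u_1^- - \hat u_1^+ = \eps\hat u_3^-, \qquad \hat u_2^+ = \hat u_2^-, \qquad \hat u_3^+ = \hat u_3^-.
   \end{equation}
   The residual of these equations is pointwise equivalent to $|\jump{\uu}|$.
   Moreover, $\hat u_3 = (1+\eps x)\,\uu\cdot\ee_3$ on $F$.
   Let $\rho = (1-|s|/2)^{p-1}$.
   The two test fields below are supported in these two elements.

   \emph{The largest eigenvalue.}
   The field $\ww = \chi_p(x)(1-y^2)\rho\,\ee_3$ has no jumps, and $\iii\ww\iii^2 \lesssim p$.
   On $F$, all reference components of $R\ww = \II_V\ww$ vanish, except for the first component from above.
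   That component equals $-\eps(\chi_p + \eps\nu_p\chi_{p-1})(x)\,(1-y^2)$.
   Hence $\iii R\ww\iii^2 \gtrsim \eta p^2$ and $\lmax \gtrsim \eta p$.

   \emph{The smallest eigenvalue.}
   Let $g = \chi_{p-1}(x)(1-y^2)$, and define $\vv$ by $\hat\vv^- = (0,0,g\rho)$ and $\hat\vv^+ = (-\eps g\rho,0,g\rho)$.
   By \eqref{eq:shear}, $\vv \in \Vh$ has no jumps, and $\iii\vv\iii^2 \lesssim p$.
   Let $\ww \in \WW_p$ be any field with $R\ww = \vv$, and set $m = \|\jump{\ww}\|_\Gamma$.
   On $F$, the polynomial $f = \II_{p-1}^y \hat w_3^-$ has degree at most $p+1$ in $x$ and is divisible by $1 + \eps x$.

   By \eqref{eq:RI}, the traces of $\II_V\ww$ and $\vv$ on $F$ differ by $O(m)$.
   Comparing third components from below gives $\|\II_{p-1}^x f - g\|_F \lesssim m$.
   Comparing first components on both sides gives $\|\II_p^x\II_{p-1}^y(\hat w_1^- - \hat w_1^+) - \eps g\|_F \lesssim m$.
   Since $\|\hat w_1^- - \hat w_1^+ - \eps\hat w_3^-\|_F \lesssim m$, Lemma~\ref{lem:interp} then gives $\|\II_p^x f - g\|_F \lesssim m$.
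   Both interpolants reproduce $g$, so $U = f - g$ satisfies
   \[
      \|\II_p^x U\|_F + \|\II_{p-1}^x U\|_F \lesssim m,
      \qquad
      U(x_0,y) = -\chi_{p-1}(x_0)(1-y^2).
   \]
   Applying Lemma~\ref{lem:poly}(c) for each $y$ and integrating shows that $m \gtrsim 1$.
   Thus $\iii\ww\iii^2 \gtrsim \eta p^2$, and $\lmin^{-1} \gtrsim \eta p$ by \eqref{eq:fsl}.
\end{proof}

\subsection{Auxiliary space preconditioning}

The last preconditioner is $\Baux = D^{-1} + RA_{p-1}^{-1}R^T$, where $D$ is the matrix of $\sum_b a(\vv_b,\vv_b)$.
Given a splitting $\vv = R\ww + \sum_b \zz_b$, with $\ww \in \WW_{p-1}$ and $\zz_b$ the blocks of $\zz = \vv - R\ww$, define its \emph{cost} by
\[
   \EE = \iii\ww\iii^2 + \sum_b \iii\zz_b\iii^2.
\]
By \eqref{eq:fsl}, $\lmin^{-1} \approx \sup_{\vv} \min_{\ww} \EE/\iii\vv\iii^2$.
Lemma~\ref{lem:blocks} and \eqref{eq:RI} show that every splitting satisfies
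\begin{equation}
   \label{eq:cost}
   \|\zz_b\|_F^2 \lesssim \frac{\EE}{p^2},
   \qquad
   \|\jump{\zz_b}\|_F^2 + \|R\ww - \II_V\ww\|_F^2 \lesssim \frac{\EE}{\eta p^2}
\end{equation}
on either side of any face $F$.

\begin{thm}
   \label{thm:aux2}
   Let $d = 2$ and $p \geq 2$.
   On every mesh,
   \[
      \kappa(\Baux A) \approx 1 + \frac{p}{1 + \eta p\delta^2}.
   \]
   In particular, $\kappa(\Baux A) \approx p$ on Cartesian grids and on all other meshes of parallelograms.
\end{thm}
\begin{proof}
   Since $R = \Qhat$ on $\WW_{p-1}$ and each element meets nine blocks, $\lmax \lesssim 1$.
   Since the block solvers are exact, $\lmax \geq 1$.

   Given $\vv \in \Vh$, take $\ww = \II_{p-1}\vv$.
   As in the proof of Theorem~\ref{thm:attained}, $R\ww = \ww$.
   The remainder $\zz = \vv - \ww$ vanishes at the vertices.
   So its vertex blocks are zero, and $\zz_e = \zz$ on each edge $e$.
   By Lemma~\ref{lem:blocks}, \eqref{eq:amplitude}, and \eqref{eq:In},
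   \[
      \iii\zz_e\iii^2 \lesssim p^2 \sum_{K \supset e} c_{K,e}(\vv)^2 + \eta p^2\|\jump{\vv}\|_e^2,
      \qquad
      \iii\zz_K\iii^2 \lesssim |\vv|_{1,K}^2 + \sum_{e \subset K} |\zz_e|_{1,K}^2.
   \]
   We use \eqref{eq:edge} on interior edges, and $|c_{K,e}(\vv)| \lesssim \|\jump{\vv}\|_e$ on boundary edges.
   This gives $\EE \lesssim \big(1 + p/(1+\eta p\delta^2)\big)\iii\vv\iii^2$.

   Conversely, choose $e \subset K$ with $\delta_e = \delta$, and consider any splitting of $\bm\phi_e$.
   We have $\II_V\ww = \ww$ and $c_{K,e}(\ww) = 0$, and only three blocks have a trace on $e$.
   By Lemma~\ref{lem:edge} and \eqref{eq:cost},
   \[
      1 = c_{K,e}(R\ww - \ww) + \sum_b c_{K,e}(\zz_b) \lesssim \EE^{1/2}/p.
   \]
   Since $\iii\bm\phi_e\iii^2 \lesssim p + \eta p^2\delta^2$, we obtain $\lmin^{-1} \gtrsim p/(1+\eta p\delta^2)$.
\end{proof}

\begin{rem}
   The dependence on $\eta$ in Theorems~\ref{thm:fic2} and~\ref{thm:aux2} is consistent with \cite[Table 4]{Paz}.
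   There, increasing $\eta$ from $1$ to $100$ raises the iteration counts of $\Bfic$ from $40$--$64$ to $238$--$479$, while those of $\Baux$ stay between $35$ and $52$.
   The growth in $p$ is asymptotic and is not evident in those experiments, which have $p \leq 6$.
   For $\Baux$, it comes from the nodal edge blocks, which decay over a distance $p^{-2}$, whereas the edge modes decay over a distance $p^{-1}$.
   A similar weakness of nodal smoothers in more than one dimension is familiar from spectral element multigrid \cite{MMPR}.
\end{rem}

\begin{thm}
   \label{thm:aux3}
   Let $d = 3$ and $p \geq 3$.
   On every mesh, $\kappa(\Baux A) \lesssim \eta p^2 + \eta^2\log p$.
   There are $\eps_0$-grids, independent of $p$ and $\eta$, on which $\kappa(\Baux A) \approx \eta p^2 + \eta^2\log p$.
\end{thm}
\begin{proof}
   We show that $\lmax \lesssim \eta p$ and $\lmin^{-1} \lesssim p + \eta p^{-1}\log p$, and that both bounds are attained on the same mesh.

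   \emph{Upper bounds.}
   The bound on $\lmax$ follows from Lemma~\ref{lem:transfer} and finite overlap.
   Given $\vv \in \Vh$, let $\ww = \II_{p-2}\vv$ and $\uu = \vv - \ww$.
   By \eqref{eq:inclusion}, $\uu \in \Vb$ and $\II_V\ww = \ww$, so $\zz = \uu + (\II_V\ww - R\ww)$.
   By \eqref{eq:In}, $\iii\ww\iii \lesssim \iii\vv\iii$.
   The term $\II_V\ww - R\ww$ has no interior blocks.
   By Lemma~\ref{lem:blocks} and \eqref{eq:RI}, its other blocks contribute $\lesssim \eta p^2\|\jump{\ww}\|_\Gamma^2 \lesssim \iii\vv\iii^2$ to the cost.
   For the blocks of $\uu$, Lemma~\ref{lem:blocks}, \eqref{eq:H}, and \eqref{eq:In} give
   \[
      \sum_b \|\nabla_h\uu_b\|^2 \lesssim \|\nabla_h\uu\|^2 + p^2\|\uu\|_{\partial\T}^2 \lesssim p\|\nabla_h\vv\|^2.
   \]

   It remains to bound the jumps of these blocks on a face $F$.
   The vertex blocks vanish.
   The jump of the face block is $\jump{\uu}$ minus the jumps of four edge blocks, and $\|\jump{\uu}\|_F \lesssim \|\jump{\vv}\|_F$.
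   So it suffices to consider an edge $E = \{y = -1\}$, where $(x,y)$ are coordinates on $F$.
   On either side of $F$,
   \[
      \uu_E(x,y) = \sum_i \hat u_i(x,-1)\,\psi_{n_i}(y)\,(T_i/j)(x,y), \qquad n_i \in \{p-1,p\}.
   \]
   Since $T_i/j$ is Lipschitz, Lemma~\ref{lem:poly}(b) gives $\|\uu_E - \uu(x,-1)\psi_p(y)\|_F^2 \lesssim p^{-3}\|\uu\|_E^2$.
   The jump of $\uu(x,-1)\psi_p(y)$ has squared norm $\approx p^{-2}\|\jump{\uu}\|_E^2$, which is $\lesssim \|\jump{\uu}\|_F^2$ by \eqref{eq:inverse}.
   Polynomials $f \in \QQ_p$ on the square satisfy $f(-1,-1)^2 \lesssim \log p\,\|f\|_1^2$ \cite[Section 6]{BCMP}.
   Applying this to $\hat\uu$ on each cross section transverse to $E$ gives $\|\uu\|_E^2 \lesssim \log p\,\|\uu\|_{1,K}^2$.
   Altogether,
   \[
      \eta p^2\|\jump{\uu_E}\|_F^2 \lesssim \eta p^2\|\jump{\vv}\|_F^2 + \frac{\eta\log p}{p}\sum_{K \supset F}|\vv|_{1,K}^2.
   \]
   Summing over the faces proves the bound on $\lmin^{-1}$.

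   \emph{Lower bounds.}
   Take a planar $\eps_0$-grid with an edge $e$, away from the boundary, such that $\delta_e = \eps_0$; the edge $e'$ in the proof of Theorem~\ref{thm:range0} is an example.
   Form its product with a uniform grid in $z$.
   We work in one layer $|z| \leq 1$, use the coordinates of Section~\ref{sec:edge}, and set $F = e \times [-1,1]$.
   In each element $\vv\cdot\ee_3 = \hat v_3/j$, where $j \in \QQ_1$ is independent of $z$.

   Let $\ww = \chi_{p-1}(x)\rho_{p-1}(y)(1-z^2)\ee_3$ on the two elements adjacent to $F$.
   This field lies in $\WW_{p-1}$, has no jumps, and satisfies $\iii\ww\iii^2 \lesssim p$.
   On $F$,
   \[
      R\ww\cdot\ee_3 = (1-z^2)\,\frac{\II_{p-1}(\alpha\chi_{p-1})}{\alpha}
      = (1-z^2)\Big(\chi_{p-1} - \mu_{p-1}\frac{\alpha_1}{\alpha}\chi_p\Big).
   \]
   By \eqref{eq:alpha}, its jump has norm of order one, so $\lmax \gtrsim \eta p$.

   For $\lmin$, we use the moment $\pi\uu = \int_{-1}^1 (\uu\cdot\ee_3)\,P_p(z)\,dz / \|P_p\|$, which is a function of $(x,y)$.
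   For every $\ww \in \WW_{p-1}$, the third component of $\II_V\ww$ has degree at most $p-1$ in $z$, so $\pi\II_V\ww = 0$.

   If $p \geq 4$, let $\vv = (1-x^2)\rho_{p-2}(y)\chi_p(z)\ee_3$ on the same two elements.
   Then $\vv \in \Vh$, $\iii\vv\iii^2 \lesssim p$, and $\|\pi\vv\|_e \approx 1$.
   For any splitting, $\pi\vv = \pi(R\ww - \II_V\ww) + \sum_b \pi\zz_b$, and only nine blocks have a trace on $F$.
   By \eqref{eq:cost}, $\EE \gtrsim p^2$.
   Hence $\lmin^{-1} \gtrsim p$.

   Finally, let $E$ be the vertical edge over the endpoint $x = -1$ of $e$.
   In each of the four elements around $E$, choose coordinates such that $E = \{x = y = -1\}$, and let $\vv = \Lambda(x,y)\chi_p(z)\ee_3$.
   By Lemma~\ref{lem:poly}(d), $\vv \in \Vh$ has no jumps, and $\iii\vv\iii^2 \lesssim 1/\log p$.
   For $\uu \in \Vb$, let $Z\uu$ be the sum of the blocks of $\uu$ on $E$ and on its two endpoints.
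   On either side of $e$,
   \[
      (\pi Z\uu)(x,-1) = (\pi\uu)(-1,-1)\,\psi_{p-1}(x)\,\frac{\alpha(-1)}{\alpha(x)}.
   \]
   In particular, $\pi Z\II_V\ww = 0$ on $e$.
   On the other hand, $(\pi\vv)(-1,-1) \approx 1$ has the same value on both sides, and
   \[
      \frac{\alpha^+(-1)}{\alpha^+(x)} - \frac{\alpha^-(-1)}{\alpha^-(x)} = \frac{(\alpha_1^- - \alpha_1^+)(1+x)}{\alpha^+\alpha^-}.
   \]
   So $\|\jump{\pi Z\vv}\|_e^2 \approx p^{-3}$ by Lemma~\ref{lem:poly}(b).
   For any splitting, $\pi Z\vv = \pi Z(R\ww - \II_V\ww) + \pi Z\zz$ on $e$.
   Lemma~\ref{lem:blocks} and the second bound in \eqref{eq:cost} now give $p^{-3} \lesssim \EE/(\eta p^2)$.
   Hence $\lmin^{-1} \gtrsim \eta p^{-1}\log p$.
   For $p = 3$, this also gives $\lmin^{-1} \gtrsim p$.
\end{proof}

\section{Gauss--Lobatto interpolation estimates}
\label{sec:technical}

It remains to prove Lemmas~\ref{lem:interp} and~\ref{lem:poly}.
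We use the following classical facts \cite{BM,CHQZ}.
The Gauss--Lobatto rule with $n+1$ points has positive weights, has endpoint weights $2/(n(n+1))$, and is exact on $\QQ_{2n-1}$.
The associated discrete norm $\|\cdot\|_{(n)}$ satisfies
\begin{equation}
   \label{eq:quad}
   \|f\|^2 \leq \|f\|_{(n)}^2 \leq 3\|f\|^2 \qquad \text{for } f \in \QQ_n.
\end{equation}
Furthermore,
\begin{equation}
   \label{eq:BM}
   n\|u - \II_n u\| + |\II_n u|_1 \lesssim |u|_1 \qquad \text{for } u \in H^1(-1,1).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
   The Legendre recurrence gives $|P_{m+1}| \leq 2|P_m| + |P_{m-1}|$ on $[-1,1]$.
   If $m$ exceeds $n$ by a bounded amount, then \eqref{eq:quad} gives $\|P_m\|_{(n)} \lesssim \|P_n\| + \|P_{n-1}\| \lesssim \|P_m\|$.
   Expanding in Legendre polynomials, we obtain $\|f\|_{(n)} \lesssim \|f\|$ for $f \in \QQ_{p+k}$.
   Since denominators are of order one, $\|u\|_{(n)} \lesssim \|u\|$ for every univariate quotient $u$.
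   Thus, in the norm of a multivariate quotient, integration may be replaced by quadrature in any set of variables at the cost of a constant factor.
   With \eqref{eq:quad}, this proves $\|\II u\| \lesssim \|u\|$.

   Now let $\II^x$ be the factor of $\II$ acting in $x$, and let $\II'$ be a product of some of the other factors.
   Let $\|\cdot\|'$ be the norm that uses quadrature in the variables of $\II'$ and integration in the rest.
   We apply \eqref{eq:quad}, then \eqref{eq:BM} on each line parallel to the $x$-axis, and then the preceding observation to the quotient $\partial_x u$.
   This gives
   \[
      p\|\II'(u - \II^x u)\| + \|\partial_x\II'\II^x u\|
      \leq p\|u - \II^x u\|' + \|\partial_x\II^x u\|'
      \lesssim \|\partial_x u\|' \lesssim \|\partial_x u\|.
   \]
   The same holds in each variable, so $|\II u|_1 \lesssim |u|_1$.
   The $L^2$ error bound follows from the identity $I - \II = (I - \II^x) + \II^x(I - \II^y) + \II^x\II^y(I - \II^z)$ and its lower-dimensional versions.
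\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
   (a) Let $G_n = (P_n - P_{n-2})/(2n-1)$, so that $\chi_n = G_n/\|G_n\|$.
   The claims follow from $\|P_n\|^2 = 2/(2n+1)$, $\|G_n\|^2 \approx n^{-3}$, $G_n' = P_{n-1}$, and the recurrence
   \[
      (2n-1)\,xG_n = (n+1)G_{n+1} + (n-2)G_{n-1}.
   \]
   For the lower bound on $\|x\chi_n\|$, take the inner product of \eqref{eq:rec} with $P_{n+1}$.

   (b) By \eqref{eq:quad}, $\|\psi_n\| \approx n^{-1}$.
   The inverse inequality gives $|\psi_n|_1 \lesssim n$, and the reverse bound follows from $1 = \psi_n(-1)^2 - \psi_n(1)^2 \leq 2\|\psi_n\|\,|\psi_n|_1$.
   The reflection of $\psi_n$ is $\tilde\psi_n = (1+x)P_n'/(n(n+1))$.
   So $(1-x)\tilde\psi_n = -G_{n+1}$, whose squared norm is of order $n^{-3}$.
   For $n \geq 2$, the identity $(1+x)(P_n' - P_{n-1}') = n(P_n + P_{n-1})$ gives
   \[
      \tilde\psi_n - \tilde\psi_{n-1} = \frac{P_n + P_{n-1} - 2\tilde\psi_{n-1}}{n+1},
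   \]
   whose squared norm is $\lesssim n^{-3}$.

   (c) Write $U = \II_p U + c\chi_{p+1}$.
   By \eqref{eq:rec}, $\II_{p-1}\chi_{p+1} = -(\nu_p/\mu_p)\chi_{p-1}$, which has norm of order one.
   Applying $\II_{p-1}$ to $U$ and using Lemma~\ref{lem:interp}, we see that $|c|$, and hence $\|U\|$, is $\lesssim \|\II_p U\| + \|\II_{p-1}U\|$.
   The Legendre recurrence shows that $32 \leq |P_{k+1}(x_0)/P_k(x_0)| \leq 64$.
   Expanding $U$ in Legendre polynomials, we obtain
   \[
      U(x_0)^2 \leq \|U\|^2\sum_{k=0}^{p+1}\big(k + \tfrac12\big)P_k(x_0)^2
      \lesssim p\,P_{p-1}(x_0)^2\|U\|^2 \approx \chi_{p-1}(x_0)^2\|U\|^2.
   \]

   (d) Let $M$ be the set of powers of two in $[\sqrt p, p-2]$.
   For the finitely many $p$ for which this set is empty, let $M = \{1\}$.
   Then $|M| \approx \log p$.
   Define
   \[
      \Lambda(x,y) = \frac{1}{|M|}\sum_{m \in M}\psi_m(x)\psi_m(y).
   \]
   This polynomial has the required symmetry and boundary values.
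   By (b), $p\|\Lambda\| \lesssim |M|^{-1}\sum_{m \in M} p\,m^{-2} \lesssim |M|^{-1}$.
   For $m < n$, exactness of the quadrature rule gives $(\psi_m,\psi_n) = 2/(n(n+1))$.
   Together with (b), this shows that $|(\psi_m,\psi_n)(\psi_m',\psi_n')| \lesssim m/n$ for $m \leq n$.
   Summing over pairs of powers of two gives $|\Lambda|_1^2 \lesssim |M|^{-1}$.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

We have shown that an element-by-element reduction of the $\Hdiv$ interior penalty problem to standard Poisson problems has optimal worst-case condition number of order $\eta p$, in two and three dimensions.
On quadrilateral meshes, the fictitious space preconditioner of \cite{Paz} already achieves this order.
Its auxiliary space counterpart, whose smoother couples neighboring elements, has worst-case order $p$, and a different choice of edge spaces gives a uniform bound.
On hexahedral meshes with $p \geq 3$, both preconditioners of \cite{Paz} can be quadratic in $\eta$.
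For hexahedra with $p \in \{2,3\}$, any reduction that is robust in $\eta$ on all meshes must have range at least of order $\sqrt\eta$.
Our general lower bounds do not cover hexahedra with $p \geq 4$ and positive range, or methods whose global component is not a standard Poisson problem.

\end{document}
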